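# Consistency and Breakdown of the Approximate Maximum Entropy Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate maximum entropy on the mean (AMEM) estimate reconstructs a measure from noisy generalized moments, using $n$ random nodes and a surrogate $\Phi_m$ for the operator $\Phi$. We give a necessary and sufficient condition on $(\Phi_m,n)$ for its consistency, valid for every prior with a finite Laplace transform. Convergence of $\Phi_m$ in $L^2$ is enough exactly when the prior is sub-Gaussian. For all other priors the estimate can be ruined by taking too many nodes, and we determine the critical number of nodes and all the possible limits. For the Boltzmann–Shannon entropy we also compute the worst-case probability of failure in the critical window. The failure occurs for standard approximations: with this entropy, truncating the Fourier series of a continuous operator is always safe, whereas truncating the Legendre series of a Hölder operator can make the estimate forget the data entirely.

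## 1 Introduction

Suppose that a finite measure $\mu$ on $\mathcal X$ is to be recovered from a vector $y\in\mathbb R^k$ known to lie within distance $\eta$ of $\int\Phi\,d\mu$. Among the measures compatible with $y$, maximum entropy on the mean selects the minimizer $\mu^*$ of a convex functional built from a prior distribution $\nu$; see Borwein and Lewis (1993) and Gamboa and Gassiat (1997). The Poisson prior yields the usual Boltzmann–Shannon entropy.

When $\Phi$ is costly to evaluate, it is replaced by an approximation $\Phi_m$, and $\mathcal X$ is replaced by $n$ random nodes. The result is the AMEM estimate of Loubes and Pelletier (2008). Loubes and Rochet (2009) assume only that $\|\Phi_m-\Phi\|_{L^2}=O(\varphi_m^{-1})$, and obtain the rate $\varphi_m^{-1}+n^{-1/2}$ with no relation between $m$ and $n$. Their hypotheses force $\nu$ to have compact support. Rochet (2012), working with moment condition models, allows a log-Laplace transform with bounded second derivative, a condition of sub-Gaussian type, and errors that are small in $L^4$. Neither of these two results covers the Poisson prior.

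Other stability results also give sufficient conditions. Grasmair, Haltmeier and Scherzer (2011) require the operators to converge uniformly on the sublevel sets of the regularizing functional. For entropies this is a condition in an Orlicz norm, the natural setting for such problems (Léonard, 2008). Chaintron, Conforti and Reygner (2024) study the stability of entropic projections. King-Roskamp, Choksi and Hoheisel (2024) and King-Roskamp et al. (2026) perturb a compactly supported prior and keep the operator fixed.

In this paper we ask whether the two indices are really independent: *can refining the discretization destroy the estimate?* We show that it can, and we say exactly when. Let $\Gamma$ be the centered and symmetrized log-Laplace transform of $\nu$, let $\Phi_m\to\Phi$ in $L^1$, and let $n_m\to\infty$. Then the estimate is consistent for all admissible data if and only if
$$\int\min\{\Gamma(A|\Phi_m-\Phi|),\,n_m\}\,dP\longrightarrow0\qquad\text{for every }A>0,$$
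where $P$ is the law of the nodes. The integral increases with $n_m$, so the number of nodes acts as a regularization parameter. For the Poisson prior, $L^2$ accuracy $\varphi_m^{-1}$ guarantees consistency precisely when $n_m=o(\varphi_m^2\log^2\varphi_m)$.

The mechanism is that a fine discretization finds the rare points where $\Phi_m$ is large, and the constraint is then met by placing a vanishing mass on them. A related sensitivity to extreme points is known for misspecified empirical likelihood (Schennach, 2007).

Section 2 fixes the notation. Section 3 contains the criterion, its consequences for $L^p$ approximations, and the application to orthogonal expansions. The lemmas used there are proved in Section 4.

## 2 Notation and definitions

### 2.1 Problem position

Let $P$ be a probability measure on a Borel set $\mathcal X\subset\mathbb R^d$. We write $\mu g=\int g\,d\mu$, $\|\cdot\|_p$ for the norm of $L^p(P)$, $|\cdot|$ for the Euclidean norm and $a\wedge b=\min\{a,b\}$. Two assumptions hold throughout.

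**Assumption 1.** The prior $\nu$ is a probability measure on $\mathbb R$, not a point mass, and $\Lambda(s)=\log\int e^{su}\,d\nu(u)$ is finite for every $s\in\mathbb R$.

**Assumption 2.** The map $\Phi:\mathcal X\to\mathbb R^k$ is continuous, $M=\sup|\Phi|<\infty$, and its components are linearly independent in $L^2(P)$.

Set
$$z=\Lambda'(0),\qquad\Lambda_0(s)=\Lambda(s)-zs,\qquad\Gamma(s)=\max\{\Lambda_0(s),\Lambda_0(-s)\}.$$
Then $\Lambda''>0$ and $0\le\Lambda_0(s)\le s\Lambda_0'(s)$. On $[0,\infty)$ the function $\Gamma$ is convex and increases from $0$ to $\infty$.

With $\Lambda^*$ the convex conjugate of $\Lambda$, the regularizing functional on finite signed measures is $I(\mu)=P\Lambda^*(d\mu/dP)$ if $\mu\ll P$, and $+\infty$ otherwise. For $v\in\mathbb R^k$, let
$$L(v)=P\Lambda(\langle v,\Phi\rangle),\qquad\mu_v=\Lambda'(\langle v,\Phi\rangle)\,P.$$
The function $L$ is smooth with positive definite Hessian, and $\nabla L(v)=\mu_v\Phi$.

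Let $K\subset\mathbb R^k$ be nonempty, closed and convex. A vector $v$ minimizes $L(v)-\inf_{u\in K}\langle v,u\rangle$ if and only if
$$\nabla L(v)\in K\quad\text{and}\quad\langle v,\nabla L(v)\rangle=\inf_{u\in K}\langle v,u\rangle.\tag{1}$$
In that case $\mu_v$ is the unique minimizer of $I$ subject to $\mu\Phi\in K$. Indeed, Young's inequality gives $I(\mu)\ge\langle v,\mu\Phi\rangle-L(v)$, with equality exactly when $\mu=\mu_v$. We call $\mu_v$ the *maximum entropy solution for $K$*.

Fix $\eta\ge0$. Given the data $y$, let $K_Y$ be the closed ball of center $y$ and radius $\eta$, and put
$$\sigma(v)=-\inf_{u\in K_Y}\langle v,u\rangle=\eta|v|-\langle v,y\rangle,\qquad H=L+\sigma.$$
We call $y$ *admissible* if $H$ attains its minimum. The minimizer $v^*$, called the multiplier, is then unique, $H$ tends to infinity at infinity, and the target is $\mu^*=\mu_{v^*}$.

Admissibility follows from the usual qualification condition, namely that the constraint is met by a density with values in a compact subset of the interior of $\operatorname{co}\operatorname{Supp}\nu$. Every $v\ne0$ is the multiplier of some admissible data, for instance $y=\nabla L(v)+\eta v/|v|$. The case $v^*=0$ occurs when the prior guess $\mu_0=zP$ already fits the data.

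### 2.2 The AMEM estimate

Let $X_1,\dots,X_n$ be independent with law $P$, and let $P_n$ be their empirical measure. Consider an approximate operator $\Psi=\Phi+\Delta$ with $\Delta\in L^1(P)$. We use the dual form of the estimate given by Loubes and Rochet (2009):
$$\hat\mu=\frac1n\sum_{i=1}^n\Lambda'(\langle\hat v,\Psi(X_i)\rangle)\,\delta_{X_i},\qquad\hat v\ \text{ minimizing }\ H_n(v)=P_n\Lambda(\langle v,\Psi\rangle)+\sigma(v).$$
We take the minimizer of least norm, and set $\hat v=0$ and $\hat\mu=0$ if there is none.

When $\Psi=\Phi_m$ and $n=n_m$, we write $\hat\mu_m$. Convergence $\hat\mu_m\to\mu$ means that $\hat\mu_mg\to\mu g$ in probability for every bounded continuous $g$. The estimate is *consistent at $y$* if $\hat\mu_m\to\mu^*$.

The error is measured by
$$\mathcal R_n(\Psi,y)=\sup_g\ \mathbb E\big[\,|\hat\mu g-\mu^*g|\wedge1\,\big],$$
where $g$ runs over the continuous functions bounded by $1$. We shall compare it with
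$$\varepsilon=n^{-1/2}+\|\Delta\|_1\qquad\text{and}\qquad\rho_n(f)=P\big[\Gamma(|f|)\wedge n\big].$$

**Remark 1.** Loubes and Rochet (2009) state their rate in total variation. If $P$ has no atoms, however, $\hat\mu$ and $\mu^*$ are mutually singular. The rate must therefore be read one test function at a time, as in $\mathcal R_n$.

## 3 Convergence and breakdown of the AMEM estimate

### 3.1 Main result

The constants $c,C>0$ may depend on $P,\nu,\Phi,\eta$, the data and any other fixed parameter. They never depend on $n$, $m$ or $\Psi$.

**Theorem 1 (Criterion for consistency).**

1. *If $y$ is admissible and $A>|v^*|$, then for all $n$ and $\Psi$,*
$$\mathcal R_n(\Psi,y)\le C\big(\varepsilon+\rho_n(A\Delta)\big).$$
2. *If $0<a<r$, there are admissible data $y_1,\dots,y_J$, with multipliers of norm $r$, such that for all $n$ and $\Psi$,*
$$1\wedge\rho_n(a\Delta)\le C\big(\varepsilon+\max_j\mathcal R_n(\Psi,y_j)\big).$$
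3. *Let $\Phi_m\to\Phi$ in $L^1(P)$ and $n_m\to\infty$. The AMEM estimate is consistent at every admissible $y$ if and only if*
$$\rho_{n_m}\big(A(\Phi_m-\Phi)\big)\to0\qquad\text{for every }A>0.\tag{2}$$

**Remark 2.** By monotone convergence, (2) holds for *every* sequence $n_m\to\infty$ if and only if $P\Gamma(A|\Phi_m-\Phi|)\to0$ for all $A$. Thus $m$ and $n$ may tend to infinity independently exactly when $\Phi_m\to\Phi$ in the Orlicz norm of $\Gamma$.

*Proof.* We first separate the contribution of the large errors. The notation introduced here is used in the rest of the paper. Let $B=\{|\Delta|>1\}$ and
$$D(v)=P_n\big[\Lambda_0(\langle v,\Psi\rangle)\mathbf 1_B\big],\qquad G(v)=P_n\Lambda(\langle v,\Psi\rangle)-D(v),\qquad L_n(v)=P_n\Lambda(\langle v,\Phi\rangle).$$
The function $D$ is smooth, convex and nonnegative, with $D(0)=0$, and it does not depend on $y$. Choose $R$ such that $H(v)\ge1$ for $|v|\ge R$, and set
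$$\xi=P_n|\Delta|+\sup_{|v|\le R}\big(|\nabla L_n(v)-\nabla L(v)|+|\nabla G(v)-\nabla L(v)|\big),\qquad\Omega=\{R\xi<1\}.$$
Note that $P_n(B)\le\xi$. Lemma 1 shows that $\mathbb E\xi\le C\varepsilon$ and that, on $\Omega$, we have $|\hat v|<R$ and
$$|\hat v-v^*|\le C\big(|\nabla D(v^*)|+\xi\big),\tag{3}$$
$$D(\hat v)\le C\big(|\hat v-v^*|+\xi\big).\tag{4}$$
In particular $D(\hat v)\le C$ on $\Omega$.

We also use that, for $0<b<b'$,
$$\Gamma(b(s+M))\le\Gamma(b's)+C\qquad(s\ge0).\tag{5}$$
This holds because $b(s+M)\le b's$ for large $s$.

*Part 1.* Choose $h>0$ with $|v^*|+h<A$. Since $D$ is convex and nonnegative, (5) gives
$$h|\nabla D(v^*)|\le\max_{|v-v^*|\le h}D(v)\le P_n\big[\Gamma((|v^*|+h)|\Psi|)\mathbf 1_B\big]\le P_n\Gamma(A|\Delta|)+C\xi.$$
By (3), and since $\xi\ge1/R$ outside $\Omega$, we have everywhere
$$|\hat v-v^*|\wedge1\le C\big(\xi+1\wedge P_n\Gamma(A|\Delta|)\big).$$
Take expectations and apply Lemmas 2 and 3.

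*Part 2.* Choose $h>0$ with $a+2h<r$. Choose $v_1,\dots,v_J$ of norm $r$ whose convex hull contains the centered ball of radius $a+2h$. Let $y_j$ have multiplier $v_j$, and let $\hat v_j$ be the corresponding estimate, all computed from the same sample. We use one $R$ for all $j$.

Work on the event $\Omega\cap\{\max_j|\hat v_j-v_j|\le h\}$. Comparing support functions shows that the convex hull of the $\hat v_j$ contains the centered ball of radius $a+h$. By convexity, at every point of $\mathcal X$,
$$\Gamma((a+h)|\Psi|)=\max_{|v|\le a+h}\Lambda_0(\langle v,\Psi\rangle)\le\sum_j\Lambda_0(\langle\hat v_j,\Psi\rangle).$$
Outside $B$ we have $\Gamma(a|\Delta|)\le\Gamma(a)|\Delta|$. Using (5) on $B$, and then (4), we obtain
$$P_n\Gamma(a|\Delta|)\le C\xi+\sum_jD(\hat v_j)\le C\Big(\xi+\sum_j|\hat v_j-v_j|\Big).$$
It follows that
$$1\wedge P_n\Gamma(a|\Delta|)\le C\Big(\xi+\sum_j\big(|\hat v_j-v_j|\wedge1\big)\Big)$$
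everywhere, since outside the event the expression in the large parentheses is bounded below by a positive constant. Take expectations and apply Lemmas 2 and 3.

*Part 3.* Here $\varepsilon\to0$. By Lemma 2, consistency at $y$ is equivalent to $\mathcal R_{n_m}(\Phi_m,y)\to0$. Parts 1 and 2 give the two implications. ∎

### 3.2 Application to $L^p$ approximations

Fix $1\le p<\infty$. In this subsection we add the following hypothesis.

**Assumption 3.** The measure $P$ has no atoms, and $y$ is admissible with $v^*\ne0$.

The effect of the prior is summarized by the sequence
$$\kappa_p(n)=\sup_{s\ge1}\frac{\Gamma(s)\wedge n}{s^p}.$$

**Theorem 2 (Critical number of nodes).** *Uniformly in $n\ge1$ and $0<\delta\le1$,*
$$n^{-1/2}+\delta+\sup_{\|\Psi-\Phi\|_p\le\delta}\mathcal R_n(\Psi,y)\ \asymp\ n^{-1/2}+\delta+\min\{1,\kappa_p(n)\delta^p\}.$$
*Consequently, if $\varphi_m,n_m\to\infty$, the estimate is consistent at $y$ for all sequences with $\|\Phi_m-\Phi\|_p\le\varphi_m^{-1}$ if and only if $\kappa_p(n_m)=o(\varphi_m^p)$.*

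**Remark 3.** The sequence $\kappa_1$ is bounded exactly when $\nu$ has compact support, and $\kappa_2$ is bounded exactly when $\nu$ is sub-Gaussian. For $p=2$ the theorem gives:

| Prior | $\kappa_2(n)$ | Condition on $n_m\to\infty$ |
|---|---|---|
| sub-Gaussian | $\asymp1$ | none |
| density $\propto e^{-u^\beta}$ on $\mathbb R_+$, $1<\beta<2$ | $\asymp n^{2/\beta-1}$ | $n_m=o\big(\varphi_m^{2\beta/(2-\beta)}\big)$ |
| Poisson | $\asymp n/\log^2n$ | $n_m=o(\varphi_m^2\log^2\varphi_m)$ |

Two remedies work for every prior. First, $\kappa_p(n)\le\max\{\Gamma(t),n/t^p\}$ for each $t\ge1$. Hence $\kappa_p(n)=o(n)$, and $n_m=O(\varphi_m^p)$ is always safe. Second, if a bound on $M$ is known, the values of $\Phi_m$ can be projected onto the ball of that radius. The error becomes bounded and does not increase, so Theorem 1 gives the rate $\varphi_m^{-1}+n^{-1/2}$ for all $n$.

*Proof.* For $s\ge0$ we have $\Gamma(s)\wedge n\le\Gamma(1)s+\kappa_p(n)s^p$. The upper bound follows from Part 1 of Theorem 1.

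For the lower bound, fix $b>1$ with $b|v^*|/2\ge1+RM$. Given $s\ge1$, choose $\varsigma=\pm1$ with $\Lambda_0(\varsigma s)=\Gamma(s)$, and a set $S$ with $P(S)=(\delta/bs)^p$. Let
$$\Delta=\varsigma\,bs\,\frac{v^*}{|v^*|}\,\mathbf 1_S.$$
Then $\|\Delta\|_p=\delta$ and $B=S$.

On the event $\Omega\cap\{|\hat v-v^*|\le|v^*|/2\}$, we have $\varsigma\langle\hat v,\Psi\rangle\ge bs|v^*|/2-RM\ge s$ on $S$. Hence $D(\hat v)\ge\Gamma(s)P_n(S)$. As before, (4) implies that everywhere
$$1\wedge P_n[\Gamma(s)\mathbf 1_S]\le C\big(\xi+|\hat v-v^*|\wedge1\big).$$
Lemmas 2 and 3 give
$$1\wedge\frac{(\Gamma(s)\wedge n)\,\delta^p}{s^p}\le C\big(n^{-1/2}+\delta+\mathcal R_n(\Psi,y)\big),$$
with $C$ independent of $s$ and $\delta$. Take the supremum over $s$. ∎

We next describe what the estimate can converge to when it fails.

**Theorem 3 (The possible limits).** *Suppose that $\Gamma(s)/s^p$ is unbounded on $[1,\infty)$. For a nonrandom finite signed measure $\mu$, the following are equivalent.*

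1. *There are $\Phi_m\to\Phi$ in $L^p(P)$ and $n_m\to\infty$ such that $\hat\mu_m\to\mu$.*
2. *The measure $\mu$ is the maximum entropy solution for some closed convex set $K\supset K_Y$.*

Thus a vanishing error in the operator can relax the constraint in any convex way, and no other nonrandom limit can occur. The choice $K=\mathbb R^k$ gives the prior guess $zP$.

*Proof.* Let
$$Q(v)=\langle v,\nabla L(v)\rangle+\sigma(v).\tag{6}$$
We show that each statement holds exactly when $\mu=\mu_v$ for some $v$ with $Q(v)\le0$.

*Statement 2.* If $K\supset K_Y$, the lower semicontinuous function $L(v)-\inf_{u\in K}\langle v,u\rangle$ dominates $H$ and vanishes at $0$. It therefore has a minimizer $v$, and (1) gives $Q(v)\le0$. Conversely, if $Q(v)\le0$, the set $K=\{u:\langle v,u\rangle\ge\langle v,\nabla L(v)\rangle\}$ contains $K_Y$ and satisfies (1).

*Statement 1.* If $\hat\mu_m\to\mu$, Lemma 2 shows that $\hat v$ converges in probability to some $v$ and that $\mu=\mu_v$. Lemma 1(c) gives $Q(v)\le0$.

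For the converse, first suppose $Q(v)<0$. Then $v\ne0$ and $Q(v)=\langle v,\nabla H(v)\rangle$. Also $H(v)\le Q(v)$ by convexity, so $|v|<R$. Put $u=\nabla H(v)/Q(v)$, so that $\langle v,u\rangle=1$.

Choose real numbers $s_m$ with $|s_m|\to\infty$ and $\Lambda_0(s_m)/|s_m|^p\to\infty$. For large $m$, choose $S_m$ with
$$P(S_m)=\frac{|Q(v)|}{s_m\Lambda_0'(s_m)}.$$
Let $\Phi_m=s_mu$ on $S_m$ and $\Phi_m=\Phi$ elsewhere. Then $\|\Phi_m-\Phi\|_p^p\le C|s_m|^p/\Lambda_0(s_m)\to0$, and $B=S_m$ for large $m$. If $n_mP(S_m)\to\infty$, then
$$\nabla D(v)=-\frac{P_{n_m}(S_m)}{P(S_m)}\,\nabla H(v)\longrightarrow-\nabla H(v)$$
in probability. Lemma 1(b) gives $\hat v\to v$, and Lemma 2 gives $\hat\mu_m\to\mu_v$.

Finally, for $v\ne0$ the function $Q(tv)/t=\frac d{dt}H(tv)$ is strictly increasing in $t>0$. Hence $Q(v)\le0$ implies $Q(tv)<0$ for $0<t<1$. Applying this to $v^*$, for which $Q(v^*)=0$, shows that $0$ is also a limit of points where $Q<0$. Thus $\{Q<0\}$ is dense in $\{Q\le0\}$, and a diagonal argument applied to $\hat v$ completes the proof. ∎

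For the Poisson prior the transition can be computed exactly. We measure failure by the value of the true dual objective $H$ at $\hat v$.

**Theorem 4 (The critical window).** *Let $\Lambda(s)=e^s-1$. Suppose that $n_m\to\infty$ and*
$$\frac{n_m}{\varphi_m^2\log^2n_m}\to\tau\in(0,\infty).$$
*For $H(v^*)<h<0$, let $r(h)=\min\{|v|:H(v)\le h\}$. Then*
$$\lim_{m\to\infty}\ \sup_{\|\Psi-\Phi\|_2\le\varphi_m^{-1}}\mathbb P\big(H(\hat v)>h\big)=1-e^{-\tau r(h)^2}.$$
*As $h\downarrow H(v^*)$, this limit tends to $1-e^{-\tau|v^*|^2}$.*

*Proof.* Write $n=n_m$ and $\delta=\varphi_m^{-1}$. By Lemma 1, $\xi\to0$ in probability, uniformly in $\Psi$.

*Upper bound.* Fix $0<t<1$ and $v$ with $H(v)<h$. The event $E=\{|v|\max_i|\Delta(X_i)|\le t\log n\}$ satisfies
$$\mathbb P(E)\ge\Big(1-\frac{|v|^2\delta^2}{t^2\log^2n}\Big)^n\longrightarrow e^{-\tau|v|^2/t^2}.$$
On $E$ we have $D(v)\le Cn^tP_n(B)$, and the right side has expectation at most $Cn^t\delta^2\to0$. Lemma 1(a) gives $H(\hat v)\le H(v)+D(v)+2R\xi$ on $\Omega$. The upper limit is therefore at most $1-e^{-\tau|v|^2/t^2}$.

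By convexity, $\{H<h\}$ is dense in $\{H\le h\}$. We may thus let $|v|\to r(h)$ and $t\to1$.

*Lower bound.* Let $v_0\ne0$ be the point of $\{H\le h\}$ nearest to the origin, so that $\langle v,v_0\rangle\ge|v_0|^2$ on this set. Fix $t>1$ and take
$$\Delta=t\log n\,\frac{v_0}{|v_0|^2}\,\mathbf 1_S,\qquad P(S)=\frac{\delta^2|v_0|^2}{t^2\log^2n}.$$
Then $\|\Delta\|_2=\delta$, and some node falls in $S$ with probability tending to $1-e^{-\tau r(h)^2/t^2}$.

If this happens, $\Omega$ holds and $H(\hat v)\le h$, then
$$D(\hat v)\ge n^{-1}\Lambda_0(t\log n-RM)\to\infty.$$
For large $m$ this contradicts (4). Letting $t\to1$ gives the lower bound.

The last assertion holds because the compact sets $\{H\le h\}$ decrease to $\{v^*\}$. ∎

### 3.3 Application to orthogonal expansions

The perturbations above were designed to do harm. We now take $\Phi_m=\Pi_m\Phi$, the best $L^2(P)$ approximation of degree at most $m$, with $P$ uniform. In the *Fourier scheme*, $\mathcal X$ is the circle and the polynomials are trigonometric. In the *Legendre scheme*, $\mathcal X=[-1,1]$ and they are algebraic.

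Given $n_m\to\infty$, call a scheme *reliable* on a class of functions if the estimate is consistent at every admissible $y$, for every $k$ and every $\Phi$ that satisfies Assumption 2 and has its components in the class.

**Theorem 5.** *Let $n_m\to\infty$ be arbitrary.*

1. *The Fourier scheme is reliable on continuous functions if and only if $\log\Gamma(s)=O(s)$ as $s\to\infty$.*
2. *The Legendre scheme is reliable on continuous functions if and only if $\int_1^\infty\Gamma(s)s^{-5}\,ds<\infty$.*
3. *Let $\Lambda(s)=e^s-1$, $0<\gamma\le1$ and $\ell_m=m^{4\gamma}\log^4m$. The Legendre scheme is reliable on $\gamma$-Hölder functions if and only if $\gamma\ge1/2$ or $n_m=o(\ell_m)$.*
4. *In the setting of Part 3, suppose that $\gamma<1/2$ and $n_m/\ell_m$ is unbounded. Then there are a scalar $\gamma$-Hölder $\Phi\ne0$ and a subsequence along which $\hat\mu_m\to P$ for every admissible $y$.*

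**Remark 4.** The Poisson prior lies exactly at the edge of Part 1. It violates the condition of Part 2, however slowly $n_m$ grows.

*Proof.* We use two classical bounds, uniform in $m$, for bounded $f$ and $t>0$:
$$P\big(|f-\Pi_mf|>t\|f\|_\infty\big)\le\begin{cases}Ce^{-ct}&\text{(Fourier)},\\ Ct^{-4}&\text{(Legendre)}.\end{cases}\tag{7}$$
The first follows from M. Riesz's inequality $\|\Pi_mf\|_q\le Cq\|f\|_q$ for $q\ge2$ (Zygmund, 1959, Chapter VII). For the second, Chanillo (1981) proved that $P(|\Pi_m\mathbf 1_S|>t)\le CP(S)t^{-4}$ for every measurable $S$. This implies (7), since weak $L^4$ is normable and a function with values in $[0,1]$ is an average of indicators.

For the Legendre scheme we also use $\|\Pi_mf\|_\infty\le C\sqrt m\,\|f\|_\infty$ (Gronwall, 1913).

Condition (2) can be checked on each component, so we take $k=1$. Let $\Delta_m=\Pi_m\Phi-\Phi$, and let $d_m\to0$ be the uniform distance from $\Phi$ to the polynomials of degree at most $m$. We may suppose $d_m>0$. Since $\Pi_m$ fixes these polynomials, the right side of (7) bounds $P(|\Delta_m|>td_m)$.

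*Sufficiency in Parts 1 and 2.* Sum (7) over the dyadic values of $t$. Under the stated condition on $\Gamma$, this gives $\sup_mP\Gamma(a|\Delta_m|/d_m)<\infty$ for some $a>0$. By convexity, $P\Gamma(A|\Delta_m|)\le CAd_m/a$ for large $m$. Hence (2) holds.

*Necessity in Parts 1 and 2.* Suppose that the condition on $\Gamma$ fails. We claim that for each $a>0$ and all large $m$ there is a polynomial $f$ with
$$\|f\|_\infty\le a,\qquad\rho_{n_m}(f-\Pi_mf)\ge1.\tag{8}$$
In the Fourier case, choose $t\ge1$ with $ce^{-4t}\Gamma(at/C)\ge1$, where $c,C$ are the constants of Lemma 4(a). The polynomial of that lemma, multiplied by $a/C$, satisfies (8) once $n_m\ge\Gamma(at/C)$.

In the Legendre case, take $f=af_m$ with $f_m$ as in Lemma 4(b). For fixed $t_1$ and large $m$,
$$\rho_{n_m}(ag_m)\ge\int_1^{t_1}P(|g_m|>t)\,d\Gamma(at)\ge c\int_1^{t_1}\Gamma(at)\,t^{-5}\,dt.$$
The right side exceeds $1$ for large $t_1$, which proves the claim.

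Let $\|\Pi_m\|$ denote the operator norm on continuous functions. Choose inductively $m_j$ and polynomials $F_j$ satisfying (8) with $m=m_j$ and
$$a=\frac{2^{-j}}{1+\max_{i<j}\|\Pi_{m_i}\|},$$
where an empty maximum is $0$. Take $m_j$ larger than $m_{j-1}$ and than the degrees of $F_1,\dots,F_{j-1}$. Then $\Phi=\sum_jF_j$ is continuous, and
$$\|\Delta_{m_j}+F_j-\Pi_{m_j}F_j\|_\infty\le2^{-j}.$$
Consequently $\rho_{n_{m_j}}(2\Delta_{m_j})\ge1-\Gamma(2^{1-j})$. Thus $\Phi\ne0$ and (2) fails.

*Sufficiency in Part 3.* Jackson's theorem gives $d_m\le Cm^{-\gamma}$. If $\gamma\ge1/2$, the functions $\Delta_m$ are uniformly bounded and tend to $0$ in $L^2$, so (2) holds.

In general, (7) and $\Gamma(s)\le e^s-1$ give, for $n\ge2$,
$$\rho_n(A\Delta_m)\le\int_0^{\log(n+1)}e^tP(A|\Delta_m|>t)\,dt\le C\|\Delta_m\|_1+C\,m^{-4\gamma}\frac n{\log^4n}.$$
Since $n/\log^4n$ is eventually increasing, the right side tends to $0$ when $n=n_m=o(\ell_m)$.

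*Necessity in Part 3, and Part 4.* Let $\gamma<1/2$. Choose integers $m_j\ge2$ with $m_{j+1}\ge m_j^{1/\gamma}$, along which $n_m/\ell_m$ is bounded away from $0$. For Part 4, arrange that this ratio tends to infinity. With $f_m$ as in Lemma 4(b), put
$$\Phi=\sum_jm_j^{-\gamma}f_{m_j}.$$
Since $m_{j+1}\ge2m_j$,
$$|\Phi(x)-\Phi(x')|\le2\sum_jm_j^{-\gamma}\min\{1,m_j|x-x'|\}\le C|x-x'|^\gamma.$$
From now on $m=m_j$. The earlier terms of the series are fixed by $\Pi_m$, so
$$\|\Delta_m+m^{-\gamma}g_m\|_\infty\le C\sqrt m\;m_{j+1}^{-\gamma}\to0.$$
For fixed $b>0$, let $S_\pm=\{\pm\Delta_m>b\log m\}$. Since $m^\gamma\log m=o(\sqrt m)$, Lemma 4(b) gives $P(S_\pm)\ge c_b/\ell_m$ for large $m$.

Take $b=3$. As $\Gamma(3\log m)\sim m^3$ and $\ell_m=o(m^2)$, we obtain
$$\rho_{n_m}(\Delta_m)\ge c\min\{1,n_m/\ell_m\}.$$
So (2) fails, which proves Part 3.

For Part 4, fix $a>0$ and take $b=4/a$. For large $m$ we have $S_\pm\subset B$ and $\pm a\Phi_m\ge3\log m$ on $S_\pm$. Since $n_mP(S_\pm)\to\infty$, with probability tending to one
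$$D(\pm a)\ge\tfrac12P(S_\pm)\,\Lambda_0(3\log m),$$
and the right side tends to infinity. The function $D$ increases along each half-line issuing from $0$, while $D(\hat v)\le C$ on $\Omega$. Hence $\mathbb P(|\hat v|<a)\to1$. As $a$ is arbitrary, Lemma 2 gives $\hat\mu_m\to\mu_0=P$. ∎

## 4 Technical lemmas

Throughout this section $y$ is admissible. The objects $B,D,G,L_n,R,\xi,\Omega$ were defined in the proof of Theorem 1, and $Q$ in (6). Let $\lambda>0$ be a lower bound for the eigenvalues of the Hessian of $L$ on $\{|v|\le R\}$.

**Lemma 1.** *We have $\mathbb E\xi\le C\varepsilon$, and hence $\mathbb P(\Omega^c)\le C\varepsilon$. On $\Omega$, the function $H_n$ attains its minimum, $|\hat v|<R$, and the following hold.*

(a) *For $|v|\le R$, $\ H(\hat v)+D(\hat v)\le H(v)+D(v)+\xi|\hat v-v|$.*

(b) *For $|v|\le R$ and any subgradient $q$ of $H$ at $v$, $\ |\hat v-v|\le\frac2\lambda\big(|q+\nabla D(v)|+\xi\big)$.*

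(c) *$Q(\hat v)\le R\xi$, and $\ D(\hat v)\le\langle\hat v,\nabla D(\hat v)\rangle\le C(|\hat v-v^*|+\xi)$.*

*In particular, (3) and (4) hold.*

*Proof.* The vector $\nabla G(v)-\nabla L_n(v)$ is the $P_n$-average of
$$\Psi\,\Lambda'(\langle v,\Psi\rangle)\mathbf 1_{B^c}+z\Psi\mathbf 1_B-\Phi\,\Lambda'(\langle v,\Phi\rangle).$$
For $|v|\le R$ this has norm at most $C|\Delta|$. On $B^c$ this follows from the mean value theorem, and on $B$ from $|\Psi|\le M+|\Delta|$ and $|\Delta|>1$.

By Sobolev's inequality on the ball,
$$\sup_{|v|\le R}|\nabla(L_n-L)|^2\le C\sum_{|\alpha|\le k+1}\int_{|v|\le R}|\partial^\alpha(L_n-L)|^2\,dv.$$
Each derivative is a centered average of $n$ independent, uniformly bounded variables. The right side therefore has expectation at most $C/n$. This proves $\mathbb E\xi\le C\varepsilon$.

Now write $H_n=H+D+(G-L)$. The function $G-L$ vanishes at $0$ and is $\xi$-Lipschitz on the ball. On $\Omega$, for $|v|=R$, we get
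$$H_n(v)\ge1-R\xi>0=H_n(0).$$
By convexity, $H_n$ attains its minimum, and does so only in the open ball.

The inequality $H_n(\hat v)\le H_n(v)$ gives (a). Part (b) follows from (a) and the strong convexity bound
$$(H+D)(\hat v)-(H+D)(v)\ge\langle q+\nabla D(v),\hat v-v\rangle+\tfrac\lambda2|\hat v-v|^2.$$

For (c), note that $\sigma$ is positively homogeneous. Hence $t\mapsto H_n(t\hat v)$ is differentiable on $(0,\infty)$, and its derivative vanishes at $t=1$. This yields
$$\big|\langle\hat v,\nabla D(\hat v)\rangle+Q(\hat v)\big|=\big|\langle\hat v,\nabla(G-L)(\hat v)\rangle\big|\le R\xi.$$
The same argument applied to $H$ gives $Q(v^*)=0$. Since $Q$ is Lipschitz on the ball and $0\le D(\hat v)\le\langle\hat v,\nabla D(\hat v)\rangle$, both claims follow. ∎

**Lemma 2 (From multipliers to measures).** *Uniformly in $n$ and $\Psi$,*
$$\varepsilon+\mathcal R_n(\Psi,y)\ \asymp\ \varepsilon+\mathbb E\big[|\hat v-v^*|\wedge1\big].$$
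*Along a sequence with $\varepsilon\to0$, the estimate $\hat\mu$ has a nonrandom limit $\mu$ if and only if $\hat v$ has a nonrandom limit $v$ in probability, and then $\mu=\mu_v$. In particular, consistency at $y$ is equivalent to $\mathcal R_n(\Psi,y)\to0$.*

*Proof.* Let $\mu_{v,n}=\Lambda'(\langle v,\Phi\rangle)P_n$, and let $W$ be the total variation norm of $\hat\mu-\mu_{\hat v,n}$. For $t\ge1$ and real $s$,
$$|\Lambda_0'(s)|\le\max_{|u|\le t}|\Lambda_0'(u)|+\frac{s\Lambda_0'(s)}t.$$
Apply this on $B$ with $s=\langle\hat v,\Psi\rangle$, and apply the mean value theorem on $B^c$. With Lemma 1(c), we obtain on $\Omega$
$$W\le C_tP_n|\Delta|+\frac{\langle\hat v,\nabla D(\hat v)\rangle}t\le C_t'\,\xi+\frac Ct|\hat v-v^*|,\tag{9}$$
where $C$ does not depend on $t$.

Still on $\Omega$, for nonrandom $v$ with $|v|\le R$ and for $|g|\le1$,
$$|\hat\mu g-\mu_vg|\le W+C|\hat v-v|+|\mu_{v,n}g-\mu_vg|,\tag{10}$$
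and the last term has expectation at most $Cn^{-1/2}$. Since $\mu_{\hat v,n}\Phi=\nabla L_n(\hat v)$ and $|\nabla L(\hat v)-\nabla L(v)|\ge\lambda|\hat v-v|$, we also have
$$|\hat\mu\Phi-\nabla L(\hat v)|\le MW+\xi,\qquad\lambda|\hat v-v|\le|\hat\mu\Phi-\mu_v\Phi|+MW+\xi.\tag{11}$$

Take $v=v^*$. Then (9) with $t=1$ and (10) give the upper bound on $\mathcal R_n$. For a large fixed $t$, (9) and (11) give
$$\tfrac\lambda2|\hat v-v^*|\le|\hat\mu\Phi-\mu^*\Phi|+C\xi.$$
Testing against the components of $\Phi/M$ gives the lower bound. In both bounds the event $\Omega^c$ contributes at most $C\varepsilon$.

Now let $\varepsilon\to0$. Since $|\hat v-v^*|\le2R$ on $\Omega$ and $t$ is arbitrary, (9) shows that $W\to0$ in probability. If $\hat v\to v$, then $|v|\le R$ and (10) gives $\hat\mu\to\mu_v$.

Conversely, let $\hat\mu\to\mu$. The first inequality in (11) shows that $\mu\Phi$ belongs to the compact set $\{\nabla L(v):|v|\le R\}$. Write $\mu\Phi=\nabla L(v)$. The second inequality then gives $\hat v\to v$. The last assertion follows because $\nabla L$ is injective. ∎

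The next estimate is standard.

**Lemma 3.** *For every measurable $Y\ge0$,*
$$\tfrac13\min\{1,P(Y\wedge n)\}\le\mathbb E[1\wedge P_nY]\le P(Y\wedge n).$$

*Proof.* The upper bound follows from $1\wedge P_nY\le P_n(Y\wedge n)$. Let $c_0=1-e^{-1}$, so that $c_0(1\wedge t)\le1-e^{-t}\le1\wedge t$ for $t\ge0$. By independence,
$$\mathbb E[1\wedge P_nY]\ge1-\big(Pe^{-Y/n}\big)^n\ge1-e^{-c_0P(Y\wedge n)}\ge c_0^2\min\{1,P(Y\wedge n)\},$$
and $c_0^2>1/3$. ∎

The last lemma records two classical constructions in the form needed for Theorem 5. The first is Fejér's.

**Lemma 4.** *There are absolute constants $c,C>0$ with the following properties.*

(a) *In the Fourier scheme, for every $t\ge1$ and all large $m$ there is a trigonometric polynomial $f$ with $\|f\|_\infty\le C$ and $P(|f-\Pi_mf|>t)\ge ce^{-4t}$.*

(b) *In the Legendre scheme, let $f_m=\frac12(T_{m+1}-T_{m-1})$, where $T_m$ is the Chebyshev polynomial, and let $g_m=f_m-\Pi_mf_m$. Then $\|f_m\|_\infty\le1$, $\|f_m'\|_\infty\le2m$, and for both signs*
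$$P(\pm g_m>t)\ge ct^{-4}\qquad(1\le t\le c\sqrt m).$$

*Proof.* (a) Let $J=\lceil e^{4t+5}\rceil$ and $m\ge J$, and put
$$f(x)=2\sin(mx)\sum_{l=1}^J\frac{\sin lx}l=\sum_{l=1}^J\frac{\cos(m-l)x-\cos(m+l)x}l.$$
The sums $\sum_{l\le J}\sin(lx)/l$ are bounded uniformly in $J$ and $x$, so $\|f\|_\infty\le C$. Moreover,
$$\Pi_mf-f=\cos(mx)\sum_{l\le J}\frac{\cos lx}l-\sin(mx)\sum_{l\le J}\frac{\sin lx}l.$$
On the set $\{|x|\le1/J,\ |\cos mx|\ge1/2\}$, this has modulus at least $\frac14\log J-1>t$. The measure of this set tends to $2/(3\pi J)$ as $m\to\infty$.

(b) The identity $f_m(\cos\theta)=-\sin\theta\,\sin m\theta$ and the inequality $|\sin m\theta|\le m|\sin\theta|$ give the two uniform bounds.

Let $N=m+1$, and let $\mathcal L_N$ be the Legendre polynomial normalized by $\mathcal L_N(1)=1$. Comparing leading coefficients gives
$$g_m=4^{N-1}\binom{2N}N^{-1}\mathcal L_N,\qquad4^{N-1}\binom{2N}N^{-1}\ge\frac{\sqrt{\pi N}}4.$$
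Stieltjes' formula (Szegő, 1975, §8.21) states that, uniformly for $0<\theta<\pi$,
$$\mathcal L_N(\cos\theta)=\sqrt{\frac2{\pi N\sin\theta}}\,\Big[\cos\big((N+\tfrac12)\theta-\tfrac\pi4\big)+O\Big(\frac1{N\sin\theta}\Big)\Big].$$

Put $\theta_0=(20t)^{-2}$. If $t\le c\sqrt m$ with $c$ small, then $N\theta_0$ is large. On $[\theta_0,2\theta_0]$ the error term is then at most $1/4$ in modulus. For either sign, the cosine has that sign and modulus at least $1/2$ on at least a quarter of this interval. There,
$$\pm g_m(\cos\theta)\ge\tfrac1{16}\theta_0^{-1/2}>t.$$
Since $dP=\frac12\sin\theta\,d\theta$, the corresponding set has measure at least $c\theta_0^2$, which is a constant multiple of $t^{-4}$. ∎
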